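# HOW MUCH EXPLORATION DOES OFFLINE RL NEED IN CONTINUOUS CONTROL? A SHARP THRESHOLD FOR RANDOM RESETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Offline RL in unstable systems is thought to need exploratory data. Yet most datasets already contain one source of excitation, the random initial state, which a stable expert contracts at an exponential rate. We ask when this fading excitation is enough, and how quickly injected noise may fade when it is not. For deterministic, time-varying $C^m$ systems with exactly observed transitions, both questions have the same threshold. Suppose the expert contracts every direction at a rate between $\lambda$ and $\rho$, and the action noise decays as $\gamma^h$. If $\lambda\ge\rho^m$, pessimistic planning needs neither noise nor controllability, and $O(\log H)$ trajectories suffice for horizon $H$. If $\lambda<\rho^m$, the minimax number of trajectories for controllable systems is $O(\log H)$ when $\gamma\ge\rho^m$, is $e^{\Theta(\sqrt H)}$ when $0<\gamma<\rho^m$, and is $e^{\Theta(H)}$ without noise. The lower bounds hold for all algorithms and all policy classes.

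## 1 INTRODUCTION

A dynamics model can fit the data and still predict that a good policy diverges. Anonymous (2026) shows that this defeats pessimistic offline RL. For unstable systems, that work proposes a remedy: assume controllability, and cover an expert whose actions are perturbed at a fixed noise level. Its hard instances start on a line or at a point. Its experiments, however, use randomized resets, and it remarks that these give even clean trajectories some excitation. This suggests a question:

> *When do random resets supply all the exploration that offline RL needs? When they do not, how quickly can injected noise be turned off?*

**The problem of fading excitation.** A stable expert forgets its initial state, so the state covariance of clean data decays exponentially. Any bound that divides by the smallest eigenvalue of this covariance is exponential in the horizon.

**Conceptual contribution: thickness against width.** Contraction also helps the learner, because smooth dynamics on a small set are nearly polynomial. We show that the relevant comparison is between the *thickness* of the data and the $m$-th power of its *width*. Both may tend to zero.

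### 1.1 Contributions

- **A sharp threshold for resets.** If $\lambda\ge\rho^m$, single-policy concentrability yields regret $\tilde O(n^{-m/d})$ from $n$ trajectories in dimension $d$, with logarithmic dependence on $H$ (Theorem 4.1). Below this threshold, every algorithm needs exponentially many clean trajectories (Theorem 2.4).
- **The fastest permissible decay of noise.** In controllable systems, noise decaying as $\rho^{mh}$ restores the same guarantee (Theorem 4.3). Any faster geometric decay forces superpolynomial sample complexity.
- **An intermediate regime.** With faster decay the sample complexity is $e^{\Theta(\sqrt H)}$. The upper bound comes from steering onto a recorded trajectory and replaying it (Theorem 4.4).

## 2 PRELIMINARIES

States lie in $\mathbb R^d$ and actions in $\mathbb R^{d_u}$. The initial state is uniform on $\Omega=[0,1]^d$, the horizon is $H\ge2$, and $s_{h+1}=f^\star_h(s_h,a_h)$. The reward $\mathrm R(s,a)\in[0,1]$ is known. We write $Q_H^{\pi,f}$ for the expected return of a policy $\pi$ under a model $f=(f_h)$, and $J_H(\pi)=Q_H^{\pi,f^\star}$.

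The expert $\pi^\star=(\pi_h^\star)$ is deterministic and Markovian. Its closed loop is
$$F_h(s,u)\triangleq f_h^\star(s,\pi_h^\star(s)+u).$$
Let $\Phi_{k:h}$ map the state at time $k$ to the state at time $h$ when $u\equiv0$. Put $\Phi_h=\Phi_{1:h}$ and $s_h^\star=\Phi_h(s_1)$.

**Offline data.** The *schedule* $(\sigma,\gamma)\in[0,1]\times[0,1)$ plays $a_h=\pi_h^\star(s_h)+u_h$, where the $u_h$ are independent and uniform on the ball of radius $\sigma\gamma^h$. It is *clean* if $\sigma\gamma=0$. Let $\nu_h$ be its state-action law at time $h$.

The learner observes $n$ i.i.d. trajectories of some behavior policy, with marginals $\mu_h$. The data *cover* the schedule if $\nu_h\le C_{\rm cov}\,\mu_h$ for all $h$. For a clean schedule this is single-policy concentrability.

### 2.1 Stability, Collapse and Controllability

**Assumption 2.1.** The model class $\mathcal F$ contains $f^\star$, and the policy class $\Pi$ contains $\pi^\star$. For an integer $m\ge2$, each $\pi_h^\star$ and each $f_h$ with $f\in\mathcal F$ is $C^m$, with derivatives of orders $1,\dots,m$ bounded by $L$. The reward is $L$-Lipschitz. For some $\rho\in(0,1)$, any two trajectories of $F$ started at time $k$ satisfy
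$$\|s_h-s_h'\|\le C\rho^{h-k}\|s_k-s_k'\|+C\sum_{j=k}^{h-1}\rho^{h-1-j}\|u_j-u_j'\|.$$

The last condition is exponential incremental input-to-state stability (EISS). The case $m=2$ corresponds to the smoothness assumed by Anonymous (2026). The open loop may be unstable, and the other policies in $\Pi$ are unrestricted.

**Definition 2.2 (Collapse rate).** The expert has *collapse rate* $\lambda\in[0,\rho]$ if, for all $k\le h$ and all $s,s'$,
$$\|\Phi_{k:h}(s)-\Phi_{k:h}(s')\|\ge C^{-1}\lambda^{h-k}\|s-s'\|.$$
It is *bunched* if $\lambda\ge\rho^m$.

**Definition 2.3 (Controllability).** Along an expert trajectory, set $A_{k:h}=D\Phi_{k:h}(s_k^\star)$, $B_k=D_uF_k(s_k^\star,0)$ and $\mathcal C_h=[A_{k+1:h}B_k]_{k=h-\ell}^{h-1}$. The system is *controllable*, with constants $\ell\ge1$ and $c_\ell\in(0,1]$, if $\mathcal C_h\mathcal C_h^\top\succeq c_\ell I$ for all $s_1\in\Omega$ and $\ell<h\le H$.

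All constants, including those in $\lesssim$ and $O(\cdot)$, may depend on $d,d_u,m,L,C,\rho,\lambda,\gamma,\ell,c_\ell$. They do not depend on $H,n,\sigma,C_{\rm cov}$ or the failure probability $\delta$.

### 2.2 Excitation That Fades Too Quickly Is Insufficient

**Theorem 2.4.** *Let $d_u\ge d\ge2$, $C\ge2$, and let $L$ exceed a constant depending on $m$. Suppose $\max\{\lambda,\gamma\}<\rho^m$. For every $n$ and $H$, there is a family of controllable instances satisfying Assumption 2.1, with collapse rate $\lambda$ and $J_H(\pi^\star)=H$, such that the following holds. Every algorithm given $n$ rollouts of the schedule $(\sigma,\gamma)$ has, on some instance,*
$$\mathbb E\,J_H(\hat\pi)\le\frac H{20}+\begin{cases}O(\log^2(nH))&\text{in general,}\\ O(\log(nH))&\text{if the schedule is clean.}\end{cases}$$
*The output $\hat\pi$ may be randomized and history-dependent, which includes action chunking.*

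*Proof sketch.* After $O(\log(nH))$ steps, the data lie on a curve with a small $C^m$ norm. The gain transverse to this curve cannot be identified, and a fresh unknown gain at every step drives any controller away from the curve. Before that time, a controller can reduce its distance to the curve by only a polynomial factor per step. Section D gives the proof. □

> **Key Takeaways**
> - Full-dimensional resets, an invertible closed loop, full actuation and $C_{\rm cov}=1$ do not together make offline RL tractable.
> - The obstruction is the *relative* speed at which different directions contract.

## 3 A GEOMETRIC DEFINITION OF EXCITATION

Consider the closed loop $(x,y)\mapsto(\rho x,\lambda y)$. At time $h$, clean data fill a rectangle with sides of order $\rho^h$ and $\lambda^h$. A wrong slope in $y$ changes the observed transitions by about $\lambda^h$. A $C^m$ function of $x$ can take arbitrary values of size $\rho^{mh}/\mathrm{poly}(n)$ at the $n$ sampled abscissas. It can therefore eventually conceal the wrong slope if $\lambda<\rho^m$.

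In a nonlinear system the rectangle bends, and covariance no longer measures its thin side. We use the following notion instead.

**Definition 3.1.** A probability measure $\nu$ on $\mathbb R^q$ has *width* $w$ if its support has diameter at most $w$. It is *$\theta$-thick* if, for every unit vector $v$, every set $E$ with $\nu(E)\ge7/8$ contains points $x,x'$ with $\|x'-x-\theta v\|\le\theta/2$.

**Lemma 3.2.** *Let $\nu$ have width $w$ and be $\theta$-thick. Draw at least $K(q,m)\log(2/\delta)$ i.i.d. points from $\nu$. With probability at least $1-\delta$, every $C^m$ function $g:\mathbb R^q\to\mathbb R$ that vanishes at these points and has $\|D^2g\|,\|D^mg\|\le M$ satisfies*
$$\|\nabla g\|\le 8M\,\frac{w^m}{\theta}+3Mw\qquad\text{on }\operatorname{supp}\nu.$$

The number of samples does not depend on $w$ or $\theta$. Section C shows that rollouts from an initial cell of side $r$ have width of order $r\rho^h$. Resets give them thickness of order $r\lambda^h$, and action noise gives thickness of order $\sigma\gamma^h$. This is why $\lambda$ and $\gamma$ share a threshold.

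## 4 MAIN RESULTS

### 4.1 Algorithm: Pessimism over Interpolating Models

Let $\mathcal F_n$ be the set of models in $\mathcal F$ that reproduce every observed transition. The learner returns
$$\hat\pi\in\arg\max_{\pi\in\Pi}\ \inf_{f\in\mathcal F_n}Q_H^{\pi,f}.$$
Since $f^\star\in\mathcal F_n$,
$$J_H(\hat\pi)\ge\inf_{f\in\mathcal F_n}Q_H^{\pi,f}\qquad\text{for every }\pi\in\Pi.\tag{1}$$
An approximate maximizer adds only its optimization error to the bounds below.

Fix a small constant $r_0$ and a large constant $K_0$. A resolution $r\le r_0$ is *admissible* if $1/r$ is an integer and
$$nr^d\ge K_0\,C_{\rm cov}\log\frac{H}{r\delta}.$$
Once $n\gtrsim C_{\rm cov}\log(nH/\delta)$, there is an admissible $r\asymp(C_{\rm cov}\log(nH/\delta)/n)^{1/d}$.

### 4.2 Bunched Experts: Resets Suffice

**Theorem 4.1.** *Suppose Assumption 2.1 holds, $\lambda\ge\rho^m$, and the data cover the clean expert. For admissible $r$, with probability at least $1-\delta$,*
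$$J_H(\pi^\star)-J_H(\hat\pi)\lesssim r^m.$$

The regret summed over the whole horizon is thus $O\big((C_{\rm cov}\log(nH/\delta)/n)^{m/d}\big)$. For fixed $C_{\rm cov}$, and up to the logarithm of $H$, this is the error of interpolating a single $C^m$ function of $d$ variables.

A time-invariant EISS closed loop settles at a fixed point, so early data remain informative. In that case the threshold disappears.

**Corollary 4.2.** *If $\pi^\star$ and all models in $\mathcal F$ are time-invariant, Theorem 4.1 holds for every $\lambda>0$. The constants then also depend on $\sup_{z\in\Omega}\|\Phi_2(z)-z\|$.*

### 4.3 Unbunched Experts: How Quickly Noise May Fade

**Theorem 4.3.** *Suppose Assumption 2.1 holds, the system is controllable, and $\gamma\ge\rho^m$. There is a constant $K_1$ with the following property. If $r$ is admissible and the data cover a schedule $(\sigma,\gamma)$ with $K_1r^m\le\sigma\le r$, then with probability at least $1-\delta$,*
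$$J_H(\pi^\star)-J_H(\hat\pi)\lesssim\sigma.$$

With $\sigma=K_1r^m$, both the regret and the total injected noise $\sum_h\|u_h\|$ are $O(r^m)$.

When $\gamma<\rho^m$, the data identify Jacobians for only about $\log n$ steps. During those steps, a controller can shrink its distance to a recorded trajectory by a factor $n^{-\Omega(1)}$ every $\ell$ steps. The remaining distance is $e^{-\Omega(\log^2n)}$, which stays small through $\Omega(\log^2n)$ steps of unstable replay.

**Theorem 4.4.** *Suppose Assumption 2.1 holds, the system is controllable, $0<\gamma<\rho^m$, and $\Pi$ contains all deterministic history-dependent policies. There is a constant $K_2$ with the following property. If $r\le e^{-K_2\sqrt H}$ is admissible and the data are rollouts of the schedule $(r,\gamma)$, then with probability at least $1-\delta$,*
$$J_H(\pi^\star)-J_H(\hat\pi)\lesssim r.$$

**Corollary 4.5 (Trichotomy).** *Take $d,d_u,C,L$ as in Theorem 2.4, and consider all controllable instances satisfying Assumption 2.1 with collapse rate $\lambda$. Let $n^\star(H)$ be the least $n$ for which, for some $\sigma$, some algorithm given $n$ rollouts of $(\sigma,\gamma)$ has regret at most $1$ with probability at least $1/2$ on every instance. As $H\to\infty$:*

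| Regime | $n^\star(H)$ |
|---|---|
| $\max\{\lambda,\gamma\}\ge\rho^m$ | $O(\log H)$ |
| $\lambda<\rho^m$ and $0<\gamma<\rho^m$ | $e^{\Theta(\sqrt H)}$ |
| $\lambda<\rho^m$ and $\gamma=0$ | $e^{\Theta(H)}$ |

> **Key Findings**
> - For bunched experts, unstable systems require neither exploratory actions nor controllability.
> - For controllable systems, the total amount of noise need not grow with the horizon.
> - Pessimism, with a rich enough policy class, attains all three rows.

## 5 DISCUSSION

Excitation need not persist. It only has to outlast the part of the dynamics that polynomials cannot represent, and on the data this part decays as $\rho^{mh}$.

The results have several limits. The upper bounds use exact transitions at exponentially small scales, so they do not address a fixed level of measurement noise. The constants can be exponential in the dimension and in $\ell$, and we make no computational or empirical claims. The threshold is a worst case over time-varying systems, and individual unbunched systems can be easy. We have not shown that the rate $r^m$ or the factor $\log H$ is optimal.

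## A Related Work

The closest work is Anonymous (2026), which analyzes the pessimistic rule of Uehara & Sun (2021) in continuous control. Its guarantee for unstable systems assumes restricted controllability and a fixed noise level $\sigma_u$, and multiplies the model error by $H^2/\sigma_u$. It tolerates a population $L^2$ error, whereas we use a finite, exact sample. Zhang et al. (2025) show that noise at a fixed level helps behavior cloning without controllability. The principle that matching Jacobians prevents compounding appears in Pfrommer et al. (2022), and Lemma B.2 is a version of it.

Simchowitz et al. (2025) prove that exponential compounding from clean data is unavoidable for all algorithms in unstable systems. They also show that it disappears when the expert's state densities are sufficiently spread. The densities considered here concentrate exponentially fast, and we locate the boundary between the two behaviors. Combining a nonparametric component with an unidentified linear gain is their idea. What is new in Theorem 2.4 is that hardness extends to the exact threshold, under full-dimensional resets and fading noise. The instability caused by fresh random gains is classical (Athans et al., 1977; Ranade & Sahai, 2019).

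Sultangazin et al. (2022) stabilize a known feedback-linearizable system from $d+1$ affinely independent demonstrations, which is close in spirit to Corollary 4.2. Koochakzadeh & Makin (2026) certify controllers given a coverage constant that resets can supply. Delgado-Cano et al. (2025) study the ill-conditioning of identification on slow manifolds. Inequalities of the form $\rho^m<\lambda$ are familiar from linearization and invariant manifold theory (Sternberg, 1957; Hirsch et al., 1977), and we borrow the word "bunched" from smooth dynamics.

## B Preliminaries

For $f\in\mathcal F$, define
$$G_h(s,u)\triangleq(f_h-f_h^\star)(s,\pi_h^\star(s)+u).$$
The derivatives of $F_h$ and $G_h$ of orders $1,\dots,m$ are bounded by a constant $M$. We record data in the coordinates $(s,u)=(s,a-\pi_h^\star(s))$. If $f\in\mathcal F_n$ and $h<H$, then $G_h$ vanishes at the step-$h$ data. Let $\Lambda\ge2$ be a common Lipschitz constant of the maps $F_h+G_h$.

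If $\gamma<\rho$, EISS shows that every rollout of the schedule satisfies
$$\|s_h-\Phi_h(s_1)\|+\|u_h\|\lesssim\sigma\rho^h.\tag{2}$$

**Lemma B.1.** *For $1\le j\le m$, $\|D^j\Phi_h\|\lesssim\rho^h$. The map $\psi_h(z)\triangleq G_h(\Phi_h(z),0)$ satisfies $\|D^m\psi_h\|\lesssim\rho^h$.*

*Proof.* EISS gives $\|D\Phi_{k:h}\|\le C\rho^{h-k}$, which settles $j=1$. For $j\ge2$, the chain rule gives $D^j\Phi_{k+1}=D_sF_k\,D^j\Phi_k+E_k$. Every term of $E_k$ contains at least two lower-order derivatives of $\Phi_k$, so $\|E_k\|\lesssim\rho^{2k}$ by induction on $j$. Since $D^j\Phi_1=0$,
$$\|D^j\Phi_h\|\lesssim\sum_{k<h}\rho^{h-1-k}\rho^{2k}\lesssim\rho^h.$$
Every term of $D^m\psi_h$ contains at least one derivative of $\Phi_h$, which gives the second claim. □

**Lemma B.2.** *Fix $\ell\ge0$. There is a constant $\tau_0>0$ with the following property. Suppose $\eta\le\tau_0$ and, for every $s_1\in\Omega$,*
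$$\|G_h(s_h^\star,0)\|\le\eta\rho^h\quad(h<H),\qquad\|D_sG_h(s_h^\star,0)\|\le\tau_0\quad(\ell<h<H).$$
*Then $|J_H(\pi^\star)-Q_H^{\pi^\star,f}|\lesssim\eta$.*

*Proof.* Let $\hat s_h$ be the rollout of $(\pi^\star,f)$ from $s_1$, and let $e_h=\|\hat s_h-s_h^\star\|$. We have the telescoping identity
$$\hat s_h-s_h^\star=\sum_{k<h}\big[\Phi_{k+1:h}(\hat s_{k+1})-\Phi_{k+1:h}(F_k(\hat s_k,0))\big].$$
Hence $e_h\le C\sum_{k<h}\rho^{h-1-k}\|G_k(\hat s_k,0)\|$.

Put $\bar\rho=(1+\rho)/2$ and $\kappa=C/(\bar\rho-\rho)$, so that $C\sum_{k<h}\rho^{h-1-k}\bar\rho^k\le\kappa\bar\rho^h$. Because $e_1=0$ and $e_{k+1}\le\Lambda e_k+\eta$, there is a constant $K\ge1$ with $\|G_k(\hat s_k,0)\|\le K\eta\bar\rho^k$ for $k\le\ell$. Choose $\tau_0$ so that $\tau_0(1+2M\kappa K)\le1/(2\kappa)$.

We claim that $e_h\le2\kappa K\eta\bar\rho^h$. If this holds before time $h$, then for $\ell<k<h$,
$$\|G_k(\hat s_k,0)\|\le\eta\rho^k+(\tau_0+Me_k)e_k\le2K\eta\bar\rho^k.$$
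Substituting proves the claim at time $h$. Since $\mathrm R$ and $\pi_h^\star$ are Lipschitz, summing over $h$ finishes the proof. □

## C Thickness of Rollout Distributions

**Proof of Lemma 3.2.** We use the ε-net theorem (Haussler & Welzl, 1987). For a class of sets of VC dimension $V$, a sample of size $O(V+\log(1/\delta))$ meets every member of mass greater than $1/8$, with probability at least $1-\delta$. Apply it to the sets $\{P^2>\eta^2\}$, where $P$ is a polynomial of degree below $m$ and $\eta\ge0$. These are positivity sets of polynomials of bounded degree, so $V$ depends only on $q$ and $m$.

Fix $x_0\in\operatorname{supp}\nu$ with $\nabla g(x_0)\ne0$. Let $P$ be the Taylor polynomial of $g$ of degree $m-1$ at $x_0$, and let $\eta=Mw^m$. Then $|g-P|\le\eta$ on the support, so $|P|\le\eta$ at every sample. Therefore $E=\{|P|\le\eta\}\cap\operatorname{supp}\nu$ has mass at least $7/8$, and $|g|\le2\eta$ on $E$.

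Apply thickness with $v=\nabla g(x_0)/\|\nabla g(x_0)\|$. The resulting segment $[x,x']$ lies within $w$ of $x_0$ and has length at most $3\theta/2$. Thus
$$4\eta\ge g(x')-g(x)\ge\tfrac\theta2\|\nabla g(x_0)\|-\tfrac32Mw\theta.$$
Rearranging gives the lemma. □

Partition $\Omega$ into closed cubic cells of side $r$. For a cell $Z$, let $\nu_{h,Z}$ be the law of $(s_h,u_h)$ under the schedule, given $s_1\in Z$. Its support consists of the pairs generated by some $s_1\in Z$ and some allowed noise sequence. In particular, it contains $(\Phi_h(z),0)$ for every $z\in Z$. If $\gamma<\rho$ and $\sigma\le r$, then EISS and (2) show that its width is $O(r\rho^h)$.

**Lemma C.1 (Resets).** *Let $\lambda>0$ and $r\le r_0$. If $z$ is uniform on $Z$, the law of $\Phi_h(z)$ is $\theta$-thick in $\mathbb R^d$ with $\theta=r\lambda^{h-1}/(16dC)$.*

*Proof.* By Definition 2.2, each $F_k(\cdot,0)$ is injective, has closed image, and has $\|(D_sF_k)^{-1}\|\le C/\lambda$. It is therefore a diffeomorphism of $\mathbb R^d$, and $\log|\det D_sF_k(\cdot,0)|$ is $O(1)$-Lipschitz. It follows that $\log|\det D\Phi_h|$ varies over $Z$ by $O(\sum_kr\rho^k)$. This is at most $\log2$ when $r_0$ is small.

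Given $v$, define $S(z)=\Phi_h^{-1}(\Phi_h(z)+\theta v)$. Then $\|S(z)-z\|\le r/(16d)$. Let $Z'$ be the concentric cube of side $r(1-\frac1{8d})$, which has at least $7/8$ of the volume of $Z$. The map $S$ sends $Z'$ injectively into $Z$, and $|\det DS|\ge1/2$ on $Z'$.

Given $E$ of mass at least $7/8$, let $E_0=Z\cap\Phi_h^{-1}(E)$. The set $E_0\cap Z'$ has relative volume at least $3/4$. Its image under $S$ has relative volume at least $3/8$, so it meets $E_0$. This gives $x,x'\in E$ with $x'-x=\theta v$. □

**Lemma C.2 (Noise).** *Let the system be controllable, with $0<\gamma<\rho$, $0<\sigma\le r\le r_0$ and $h>\ell$. Then $\nu_{h,Z}$ is $\theta$-thick in $\mathbb R^{d+d_u}$ with $\theta=\varepsilon\sqrt{c_\ell}\,\sigma\gamma^h$, where $\varepsilon=1/(2(\ell+1)d_u)$.*

*Proof.* Let $E$ and $v$ be given. By Fubini's theorem, we can fix $s_1$ and the noise before time $h-\ell$ so that $E$ has conditional mass at least $7/8$. The vector $U=(u_{h-\ell},\dots,u_h)$ is uniform on a product $\mathcal B$ of balls, each of radius at least $\sigma\gamma^h$.

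Write $(s_h,u_h)=\Psi(U)$. By (2), $D\Psi=\Gamma+O(\sigma)$ on $\mathcal B$, where $\Gamma=\operatorname{diag}(\mathcal C_h,I)$ satisfies $\Gamma\Gamma^\top\succeq c_\ell I$. Let $W=\theta\Gamma^+v$, with $\Gamma^+$ the pseudoinverse. Then $\|W\|\le\varepsilon\sigma\gamma^h$, so $(1-\varepsilon)\mathcal B+W\subseteq\mathcal B$.

The set $(1-\varepsilon)\mathcal B$ has relative volume at least $1/2$. Each of the conditions $\Psi(U)\notin E$ and $\Psi(U+W)\notin E$ removes relative volume at most $1/8$. So some $U$ in this set has both images in $E$. Finally, for small $r_0$,
$$\|\Psi(U+W)-\Psi(U)-\theta v\|\le O(\sigma)\|W\|\le\theta/2.\qquad\square$$

**Proposition C.3.** *Suppose the data cover a schedule with $\gamma<\rho$ and $\sigma\le r$, where $r$ is admissible. With probability at least $1-\delta$, the support of every $\nu_{h,Z}$ contains a step-$h$ data point, and the following hold for all $f\in\mathcal F_n$ and $h<H$.*

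*(a) For all $z\in\Omega$, $\|G_h(\Phi_h(z),0)\|\lesssim(r^m+\sigma)\rho^h$.*

*(b) If the schedule is clean and $\lambda>0$, then $\|D_sG_h(\Phi_h(z),0)\|\lesssim r^{m-1}(\rho^m/\lambda)^h+r$ for all $z\in\Omega$.*

*(c) Under the conditions of Lemma C.2, $\|DG_h\|\lesssim(r^m/\sigma)(\rho^m/\gamma)^h+r$ on the support of every $\nu_{h,Z}$.*

*Proof.* Fix $h$ and $Z$, and let $\alpha=r^d/C_{\rm cov}$. Coverage lets us write $\mu_h=\alpha\nu_{h,Z}+(1-\alpha)\mu'$ for a probability measure $\mu'$. We may therefore regard a $\mathrm{Binomial}(n,\alpha)$ number of the step-$h$ data points as i.i.d. draws from $\nu_{h,Z}$.

By admissibility and a Chernoff bound, with probability at least $1-\delta r^d/H$ there are at least $n\alpha/2$ such draws and Lemma 3.2 applies to them. Take a union bound over $h$ and $Z$. Applying Lemma 3.2 to each coordinate of $G_h(\cdot,0)$, with Lemma C.1, gives (b). Applying it to each coordinate of $G_h$, with Lemma C.2, gives (c).

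Part (a) is a standard sampling inequality (cf. Wendland & Rieger, 2005), whose proof we include. Let $\psi$ be a coordinate of $\psi_h$. By (2), every cell contains a point at which $|\psi|\lesssim\sigma\rho^h$. Take a cube $Z^+\subseteq\Omega$ made of $k^d$ cells, and let $P$ be a Taylor polynomial of $\psi$ of degree $m-1$ at a point of $Z^+$. Lemma B.1 gives $|\psi-P|\lesssim(kr)^m\rho^h$ on $Z^+$.

By equivalence of norms and scaling, $\sup_{Z^+}\|\nabla P\|\le c_{m,d}(kr)^{-1}\sup_{Z^+}|P|$. Hence
$$\sup_{Z^+}|P|\le O\big((\sigma+(kr)^m)\rho^h\big)+\frac{c_{m,d}\sqrt d}{k}\sup_{Z^+}|P|.$$
Take $k=\lceil2c_{m,d}\sqrt d\rceil$ and absorb the last term. Such cubes cover $\Omega$ when $r_0\le1/k$. □

## D When Fading Excitation Fails

We prove Theorem 2.4. If $V$ is uniform on an interval of length $l$, then for every real $z$,
$$\mathbb E|z+V|^{-1/2}\le\frac2l\int_0^{l/2}t^{-1/2}\,dt=\sqrt{8/l}.\tag{3}$$

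**Setting D.1.** Choose $\beta$ with $\max\{\lambda,\gamma\}<\beta<\rho^m$. We describe the case $d=d_u=2$. Further state coordinates evolve as $s'\mapsto\beta s'+a'$ with expert action zero, and further action coordinates have no effect. Neither plays any part in the argument.

Let $\phi\ge0$ be smooth, vanish outside $(-1,1)$, and satisfy $\sum_{j\in\mathbb Z}\phi(\cdot-j)=1$. Put $N=100nH$ and $w_h=\rho^h/N^2$. For $s=(x,y)$, define
$$g_h(x)=w_h^m\sum_j\zeta_{h,j}\,\phi(x/w_h-j),\qquad\pi_h^\star(s)=\big(0,\ 16\xi_hy+g_h(x)\big),$$
$$f_h^\star(s,a)=(\rho x,\beta y)+b_h\big(a-\pi_h^\star(s)\big),\qquad\mathrm R(s,a)=\max\{0,\min\{1,2-|y|\}\}.$$
The parameters $\xi_h$ and $\zeta_{h,j}$ are independent and uniform on $[-1,1]$. For now, $b_h=1$.

For any $b_h\in[1,2]$ and $w_h\le1$, derivatives of orders $1,\dots,m$ are bounded by a constant depending on $m$. The closed loop is $F_h(s,u)=(\rho x,\beta y)+b_hu$. It is $(2,\rho)$-EISS, has collapse rate $\lambda$, and is controllable for every $\ell$ with $c_\ell=1$. The expert keeps $y\in[0,1]$, so $J_H(\pi^\star)=H$. It suffices to bound the learner's return averaged over the parameters.

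**Step 1: a curve through the data.** The recorded states $(x_h^i,y_h^i)$ and noises are independent of the parameters. They satisfy $|y_h^i|\le Y\beta^h$ with $Y=1/(\beta-\gamma)$.

For $i\ne i'$, the difference $x_h^i-x_h^{i'}$ equals $\rho^{h-1}x_1^i$ plus an independent term. Hence $\mathbb P(|x_h^i-x_h^{i'}|<2w_h)\le4/N^2$. With probability at least $0.999$, all pairs at all times are at least $2w_h$ apart. We work on this event.

Call an index $j$ *active for $i$* at time $h$ if $\phi(x_h^i/w_h-j)\ne0$. Each index is active for at most one $i$, and at most $2n$ indices are active. Set $c_{h,j}=y_h^i/w_h^m$ if $j$ is active for $i$, and $c_{h,j}=0$ if $j$ is inactive. Then
$$p_h(x)\triangleq w_h^m\sum_jc_{h,j}\,\phi(x/w_h-j)$$
satisfies $p_h(x_h^i)=y_h^i$ and $|p_h|\le Y$.

**Step 2: the transverse gain is hidden.** Let $\tilde\zeta_{h,j}=\zeta_{h,j}+16\xi_hc_{h,j}$, and define $\tilde g_h$ from $\tilde\zeta$ as $g_h$ is defined from $\zeta$. Then
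$$16\xi_hy+g_h(x)=16\xi_h\big(y-p_h(x)\big)+\tilde g_h(x).\tag{4}$$
Let $\mathcal G$ be generated by the recorded states and noises, by $\tilde\zeta$, and by all internal randomness of the learner and its policy. By (4), the dataset is $\mathcal G$-measurable.

Given the recorded states, the change of variables is a shear in finitely many coordinates, so it preserves volume. Given $\mathcal G$, the $\xi_h$ are therefore independent and uniform on the intervals
$$I_h=\{t\in[-1,1]:\ |\tilde\zeta_{h,j}-16tc_{h,j}|\le1\text{ for all }j\}.$$

With probability at least $1-2nH/N=0.98$, every active coefficient has $|\zeta_{h,j}|\le1-1/N$. In that case $I_h$ contains every point of $[-1,1]$ within $\omega_h$ of $\xi_h$, where
$$\omega_h\triangleq\frac{(\rho^m/\beta)^h}{16YN^{2m+1}}.$$
Let $\mathcal E\in\mathcal G$ be the event that the separation in Step 1 holds and that $|I_h|\ge\min\{2,\omega_h\}$ for all $h$. Then $\mathbb P(\mathcal E)\ge0.97$. Let $T$ be the least integer with $\omega_T\ge2$. Since $\beta<\rho^m$, we have $T=O(\log N)$.

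**Step 3: every policy leaves the curve.** Along the deployed trajectory, put $\Delta_h=y_h-p_h(x_h)$. Let $\mathcal G_h$ be generated by $\mathcal G$, $s_1$ and $\xi_1,\dots,\xi_{h-1}$. It determines $s_h$, $a_h$ and $x_{h+1}=\rho x_h+a_{h,1}$. By (4),
$$\Delta_{h+1}=\big[\beta y_h+a_{h,2}-\tilde g_h(x_h)-p_{h+1}(x_{h+1})\big]-16\xi_h\Delta_h.$$
The bracket is $\mathcal G_h$-measurable, so (3) gives
$$\mathbb E\big[|\Delta_{h+1}|^{-1/2}\,\big|\,\mathcal G_h\big]\le(2|I_h|)^{-1/2}\,|\Delta_h|^{-1/2}.\tag{5}$$
On $\mathcal E$, the factor in (5) is at most $N^{O(1)}$ for $h<T$ and equals $1/2$ for $h\ge T$.

Let $V_h=\mathbb E[|\Delta_h|^{-1/2}\mathbf 1_{\mathcal E}]$. Since $y_1$ is uniform, (3) gives $V_1\le\sqrt8$. Hence $V_h\le e^{O(\log^2N)}2^{-h}$.

A positive reward at time $h$ requires $|\Delta_h|\le2+Y$. By Markov's inequality,
$$\mathbb E\,J_H(\hat\pi)\le0.03H+\sum_h\min\{1,\sqrt{2+Y}\,V_h\}\le0.03H+O(\log^2N).$$
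This is the first bound.

**Step 4: clean data.** If $T\ge H$, the second bound is trivial. Otherwise, modify the instance up to time $T$:

- For $h<T$, set $\pi_h^\star=0$ and draw $b_h$ independently and uniformly from $[1,2]$.
- At time $T$, set $\xi_T=0$ and $w_T=N^{-2}(\rho/36)^T$.

Steps 1 and 2, and the event $\mathcal E$, now refer only to times $h>T$. Clean data do not depend on the $b_h$.

For $b$ uniform on $[1,2]$ and any real $z,a$, we have $\mathbb E|z+ba|^{-1/2}\le6|z|^{-1/2}$. Indeed, $|z+ba|\ge|z|/2$ if $|a|\le|z|/4$, and otherwise (3) applies. For $h<T$,
$$x_{h+1}-x_{h+1}^i=\rho(x_h-x_h^i)+b_ha_{h,1}.$$
Starting from (3) at time $1$, we obtain $\mathbb E|x_T-x_T^i|^{-1/2}\le(6/\sqrt\rho)^T$. Let $\mathcal E'$ be the event that $|x_T-x_T^i|\ge2w_T$ for all $i$. Markov's inequality gives $\mathbb P(\mathcal E')\ge1-\sqrt2\,n/N\ge0.98$.

Choose $j$ with $\phi(x_T/w_T-j)\ge1/2$. On $\mathcal E'$ this index is inactive. Inactive coefficients at time $T$ affect neither the data nor $(s_T,a_T)$, so $\zeta_{T,j}$ is still uniform given these and all other parameters. Conditionally, $\Delta_{T+1}$ is then uniform on an interval of length at least $w_T^m$. By (3),
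$$\mathbb E\big[|\Delta_{T+1}|^{-1/2}\mathbf 1_{\mathcal E\cap\mathcal E'}\big]\le\sqrt{8/w_T^m}=N^{O(1)}.$$

Add all parameters up to time $T$ to $\mathcal G$. Then (5) halves this expectation at every later step. Summing as in Step 3 gives
$$\mathbb E\,J_H(\hat\pi)\le0.05H+T+O(\log N),$$
which is the second bound. □

## E Extended Proofs for Section 4

Throughout, we work on the event of Proposition C.3.

**Proof of Theorem 4.1.** Take $\sigma=\gamma=0$. Part (a) gives the first hypothesis of Lemma B.2 with $\eta=O(r^m)$. Since $\lambda\ge\rho^m$, part (b) bounds the Jacobian error by $O(r)$. For small $r_0$, Lemma B.2 applies with $\ell=0$ to every $f\in\mathcal F_n$. Now use (1) with $\pi=\pi^\star$. □

**Proof of Corollary 4.2.** Here $G_h=G$ for all $h$, and $\|\Phi_{h+1}(z)-\Phi_h(z)\|\le C\rho^{h-1}\|\Phi_2(z)-z\|$. Hence $\|\Phi_h(z)-\Phi_t(z)\|\lesssim\rho^t$ for $h\ge t$. Using part (b) at time $\min\{h,t\}$ gives, for all $h<H$,
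$$\|D_sG(\Phi_h(z),0)\|\lesssim r^{m-1}\lambda^{-t}+r+\rho^t.$$
Choose a large constant $t$ and then a small $r_0$, so that the left side is at most $\tau_0$. Conclude as in Theorem 4.1. □

**Proof of Theorem 4.3.** EISS is preserved when $\rho$ increases, so we may assume $\gamma=\rho^m<\rho$. Part (a) gives $\eta=O(\sigma)$. For $h>\ell$, part (c) bounds the Jacobian error along expert trajectories by $O(1/K_1+r)$. Take $K_1$ large and $r_0$ small, then apply Lemma B.2 and (1). □

**Proof of Theorem 4.4.** By (1), it suffices to exhibit one policy whose return is at least $J_H(\pi^\star)-O(r)$ under every $f\in\mathcal F_n$. This policy may depend on the data and on the true system, because it serves only to bound the max-min value.

*The policy.* Given $s_1$, choose a recorded trajectory $(\bar s_h,\bar u_h)$ that starts in the same cell. Write $e_h=s_h-\bar s_h$ and play
$$a_h=\pi_h^\star(s_h)+\bar u_h+v_h.$$
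Let $k=\lceil\sqrt H\rceil$. If $(k+1)\ell\ge H$, then $H=O(1)$, and taking $v\equiv0$ gives $\sum_h\|e_h\|\lesssim r$ directly. Otherwise, at each time $t=j\ell+1$ with $1\le j\le k$, set
$$(v_t,\dots,v_{t+\ell-1})=-\mathcal C_{t+\ell}^+A_{t:t+\ell}\,e_t.$$
The matrices are taken along the clean expert trajectory from $\bar s_1$. These corrections have norm $O(\|e_t\|)$. At all other times, set $v_h=0$.

*Merging.* Fix $f\in\mathcal F_n$. It reproduces the recorded trajectory exactly, so $\|e_{h+1}\|\le\Lambda(\|e_h\|+\|v_h\|)$. In particular, $\|e_h\|\lesssim r$ for $h\le\ell+1$.

For large $K_2$ we have $\gamma^{-(k+1)\ell}\le r^{-1/2}$. Part (c) then gives $\|DG_h(\bar s_h,\bar u_h)\|\lesssim\sqrt r$ throughout the $k$ blocks.

Under $f$, consider the block map $(e_t,v_t,\dots,v_{t+\ell-1})\mapsto e_{t+\ell}$. It vanishes at the origin and has bounded second derivatives. By the preceding bound and (2), its derivative at the origin is $[A_{t:t+\ell},\ \mathcal C_{t+\ell}]+O(\sqrt r)$. Our choice of $v$ cancels the leading term, so
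$$\|e_{t+\ell}\|\lesssim(\sqrt r+\|e_t\|)\,\|e_t\|.$$
For small $r_0$, induction gives $\|e_{t+\ell}\|\le r^{1/4}\|e_t\|$ in every block. The errors and corrections within the blocks sum to $O(r)$, and the error after the last block is $O(r^{1+k/4})$.

*Replay.* Afterwards the error grows by at most a factor $\Lambda$ per step. The remaining errors therefore sum to $O(r^{1+k/4}\Lambda^H)$. Since $r^{k/4}\le e^{-K_2H/4}$, this is $O(r)$ once $K_2\ge4\log\Lambda$.

The return from $s_1$ under $f$ is thus within $O(r)$ of the recorded return. By EISS and (2), the recorded states and actions are within $O(r\rho^h)$ of those of the expert started at $s_1$. Summing over $h$ and averaging over $s_1$ finishes the proof. □

**Proof of Corollary 4.5.** For the upper bounds, let $\mathcal F$ contain all models with the stated regularity, let $\Pi$ contain all deterministic history-dependent policies, and take $\delta=1/2$.

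The first row follows from Theorem 4.1 with $\sigma=0$, or from Theorem 4.3 with $\sigma=K_1r^m$, using a small constant $r$. The second follows from Theorem 4.4 with $r=e^{-\Theta(\sqrt H)}$. For the third, Proposition C.3(a) and the Lipschitz bound give $|J_H(\pi^\star)-Q_H^{\pi^\star,f}|\lesssim\Lambda^Hr^m$ on $\mathcal F_n$. So $r=e^{-\Theta(H)}$ suffices by (1).

For the lower bounds, a successful algorithm has $\mathbb E\,J_H(\hat\pi)\ge(H-1)/2$ on every instance of Theorem 2.4. For large $H$, this forces $\log^2(nH)\gtrsim H$ in the second row and $\log(nH)\gtrsim H$ in the third. □
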